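# Sensitivity of the Repeated Benjamini-Hochberg Procedure on Batched Hypotheses: A Conservation Law and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai and Chan (2017) found that on a mixture model on two tiers, a double application of the Benjamini-Hochberg procedure (BH) has the same limiting sensitivity as a single one. We ask when repeating BH gains or loses sensitivity. The p-values are assumed independent, with uniform true nulls and a common false null distribution $F_1$ for which $F_1(x)/x$ is strictly decreasing. Batches at the same level have equal size. We show that the rejection thresholds obey an exact conservation law, whatever the number of levels and the positions of the signals. It follows that if $1/F_1(1/y)$ is concave, then in every finite sample the repeated BH has at least the large sample sensitivity of BH. Concavity is necessary for this to hold at all control levels, and the two procedures agree asymptotically under all clusterings only for logistic alternatives. For normal tests at control level at most .05, with any distribution of effect sizes, no clustering costs more than 0.1% of that sensitivity. We then extend the mixture model to many tiers and obtain the exact boundary for the recovery of sparse normal signals. It is strictly below the boundary of BH unless the branching is deterministic.

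**Keywords** Average power · Branching process · Hierarchical datasets · Multiple hypothesis testing · Sensitivity · Sparse signals

**Mathematics Subject Classification (2010)** 62J15 · 60J80

## 1 Introduction

The procedure of Benjamini and Hochberg (BH) (1995) compares all p-values with one threshold. When the hypotheses come in batches, Cai and Chan (2017) proposed applying it twice, first to the Simes (1986) p-values of the batches and then within the identified batches at a reduced level. This double BH (dBH) lets the threshold vary from batch to batch. It belongs to the class of procedures of Benjamini and Bogomolov (2014). Its extension to more levels is the TreeBH procedure of Bogomolov et al. (2021), with Simes p-values and equal target levels.

The theory of hierarchical procedures has concentrated on error control (Yekutieli 2008; Benjamini and Bogomolov 2014; Barber and Ramdas 2017; Bogomolov et al. 2021), and their power has mostly been assessed by simulation. Much more is known about the power of BH itself. Its large sample limit was derived by Genovese and Wasserman (2002), see also Ferreira and Zwinderman (2006) and Chi (2007). Izmirlian (2018) gave a lower bound for finitely many tests. For sparse normal means, Arias-Castro and Chen (2017) showed that BH attains the best recovery boundary available to a common threshold, and Abraham et al. (2021) located the boundary sharply.

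The closest work to ours is Theorem 1 of Cai and Chan (2017). In their model a batch either has no signals or has a fixed expected proportion of them, and both the number and the size of the batches go to infinity. They found that dBH then has exactly the limiting sensitivity of BH, although it makes fewer false discoveries. We investigate whether this equality is an accident of the model. Can an unfavorable arrangement of the signals make batching harmful? Can a favorable one let it recover signals that are too weak for BH?

In Section 2 we derive an identity that constrains the thresholds of the repeated BH on any number of levels. In Section 3 we use it to answer the first question, with a finite sample bound, a characterization of the alternatives for which batching is harmless, and a guarantee for normal tests. In Section 4 we answer the second on a mixture model on many tiers. Section 5 is a short discussion. The proofs are in the appendices.

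## 2 Methodology

Let $n=k_1\cdots k_L$ null hypotheses be the leaves of a tree in which each node at depth $\ell-1$ has $k_\ell$ children. The non-leaf nodes are the batches. The control level is $\alpha\in(0,1)$.

**Repeated BH (rBH) procedure**

1. Working upwards, give a batch $v$ whose $k$ children have ordered p-values $p_{(1)}\le\cdots\le p_{(k)}$ the p-value $p_v=\min_j (kp_{(j)}/j)$.
2. Give the root the level $\alpha$, and identify it if its p-value is at most $\alpha$.
3. Working downwards, for each identified batch $v$ with level $t_v$:
   (a) Let $S_v=\max\{j:kp_{(j)}/j\le t_v\}$, which is at least 1.
   (b) Identify the $S_v$ children with the smallest p-values, and give each the level $t_vS_v/k$.
4. Reject the identified leaves.

This is BH when $L=1$ and dBH when $L=2$.

We assume throughout that the p-values of the leaves are independent. The true null p-values are Uniform(0,1). The $n_1\ge1$ false null p-values have a continuous distribution function $F_1$ on $[0,1]$, with $F_1(0)=0$, such that

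$$G(x):=F_1(x)/x\ \text{ is strictly decreasing on }(0,1].\tag{1}$$

Any strictly concave $F_1$ satisfies Eq. 1. The positions of the false nulls are fixed but arbitrary, and $\pi=n_1/n$. Results for random positions follow by conditioning.

If there are $R$ rejections, $V$ of them true nulls, then the *sensitivity* is $(R-V)/n_1$ and the *positive predictive value* (ppv) is $(R-V)/(R\vee1)$.

### 2.1 The Large Sample Benchmark

Let

$$g=1+\frac{\alpha^{-1}-1}{\pi}.$$

We call $(\alpha,\pi)$ *supercritical* if $G(0+)>g$, and then write $x_{\alpha,\pi}$ for the solution of $G(x)=g$. Since $G(\alpha)\le\alpha^{-1}\le g$, we have $x_{\alpha,\pi}\le\alpha$.

Suppose that $n\to\infty$ and the false null proportion tends to $\pi$, with $(\alpha,\pi)$ supercritical. Then the BH threshold converges in probability to $x_{\alpha,\pi}$, and

$$\text{sensitivity(BH)}\overset{p}{\to}F_1(x_{\alpha,\pi}),\tag{2}$$

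see Genovese and Wasserman (2002) and Ferreira and Zwinderman (2006). This is the benchmark with which we compare rBH.

### 2.2 A Conservation Law

Let $\tau_j\in[\alpha/n,\alpha]$ be the level that leaf $j$ would receive if its p-value were replaced by 0. It does not depend on $p_j$, and rBH rejects $j$ exactly when $p_j\le\tau_j$ (Lemma 1 in Appendix A). Let $\tau$ be the threshold $\tau_j$ of a false null $j$ chosen uniformly at random.

**Theorem 1** *For all $L$, all $k_1,\ldots,k_L$ and all positions of the false nulls, $E[\text{sensitivity(rBH)}]=EF_1(\tau)$ and*

$$EG(\tau)=1+\frac{\alpha^{-1}P(R>0)-1}{\pi}\le g.\tag{3}$$

The leave-one-out device behind Eq. 3 is standard (Benjamini and Yekutieli 2001; Ferreira and Zwinderman 2006). Its true null terms are the ones that give average false discovery rate (FDR) control in Benjamini and Bogomolov (2014) and Cai and Chan (2017). Here we use the false null terms.

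Equation 3 says that once a rejection is nearly certain, batching cannot change the mean of $G(\tau)$. It can only spread $G(\tau)$ about the value $g$ that BH gives to every signal. This accounts for the equality found by Cai and Chan. In their model all signals face the same limiting threshold, and $x_{\alpha,\pi}$ is the only constant with $G(x)=g$.

## 3 Sensitivity Under Arbitrary Clustering

Whether the spreading helps or hurts is decided by the shape of

$$H(y)=\frac1{F_1(1/y)},\qquad y\ge1.$$

**Theorem 2** *Let $(\alpha,\pi)$ be supercritical. If $H$ is concave on $[\alpha^{-1},\infty)$, then for all $L$, all $k_1,\ldots,k_L$ and all positions of the false nulls,*

$$E[\text{sensitivity(rBH)}]\ge F_1(x_{\alpha,\pi}).\tag{4}$$

No limit is taken in Eq. 4. The case $L=1$ shows that for such alternatives, the large sample formula (2) is conservative for BH itself at every $n$.

To state a converse, consider sequences of datasets in which $k_1\to\infty$ and $n_1/n\to\pi$, everything else about the tree and the positions being arbitrary. We say that rBH is *never worse* than BH if

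$$\liminf E[\text{sensitivity(rBH)}]\ge F_1(x_{\alpha,\pi})$$

for every supercritical $(\alpha,\pi)\in(0,1)\times(0,1]$ and every such sequence. We say that it is *never better* if the $\limsup$ is always at most $F_1(x_{\alpha,\pi})$.

**Theorem 3** *(a) rBH is never worse than BH if and only if $H$ is concave.*

*(b) rBH is never better than BH if and only if $H$ is convex.*

*(c) Both hold if and only if, for some $\theta>1$,*

$$F_1(x)=\frac{\theta x}{1+(\theta-1)x}.\tag{5}$$

*The three statements remain true if only dBH is considered.*

Equation 5 is the p-value distribution of a logistic test statistic shifted by $\log\theta$. For every other alternative satisfying Eq. 1, there is a control level at which two kinds of batches, with different positive signal proportions, separate dBH from BH.

*Example 1* If $F_1(x)=x^c$ with $0<c<1$, then $H(y)=y^c$ is strictly concave, and rBH is never worse than BH. On the datasets with two kinds of batches constructed in Appendix B, dBH has both a strictly higher limiting sensitivity and a strictly higher limiting ppv.

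If instead $F_1(x)=1-(1-x)^\theta$ with $\theta>1$, put $1-y^{-1}=e^{-s}$. Then $H'(y)=\theta\sinh^2(s/2)/\sinh^2(\theta s/2)$, which increases with $y$. Here rBH is never better than BH, and on those datasets it is strictly worse.

For normal tests $H$ is not concave everywhere, but at conventional control levels it is very nearly so. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $X\sim N(0,1)$.

**Theorem 4** *Let $\alpha\le.05$. Suppose that the false null p-values are distributed as $\bar\Phi(X+\mu)$, or as $2\bar\Phi(|X+\mu|)$, where the effect size $\mu$ is independent of $X$ and has any distribution on $(0,\infty)$. Then for all $L$, all $k_1,\ldots,k_L$ and all positions of the false nulls,*

$$E[\text{sensitivity(rBH)}]\ge .999\,F_1(x_{\alpha,\pi}).$$

*If $\mu\le4$ almost surely, then the factor $.999$ can be replaced by $1$.*

In this setting even a badly chosen batching obtains the batch FDR and average FDR control of dBH at practically no cost in sensitivity.

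## 4 The Mixture Model on Many Tiers

We turn to the size of the possible gain. In this section $\alpha$ is fixed and the false null p-values are distributed as $\bar\Phi(X+\mu)$, with

$$\mu=\sqrt{2r\log n},\qquad \pi=n^{-\beta+o(1)},\qquad 0<r,\beta<1.$$

The recovery boundary of BH is $r=\beta$ (Arias-Castro and Chen 2017). When $r<\beta$, no common threshold works, even a data-dependent one. Indeed, for $r<s<\beta$, thresholds below $n^{-s}$ have vanishing sensitivity and thresholds above $n^{-s}$ have vanishing ppv.

Let

$$\rho(\beta)=(1-\sqrt{1-\beta})^2<\beta .$$

This is the boundary above which the smallest p-value detects the presence of any signal at all (Donoho and Jin 2004). Theorem 1 confines the boundary of rBH to the interval between the two.

**Corollary 1** *Consider any sequence of trees and positions with $n\to\infty$. If $r>\beta$, then sensitivity(rBH) $\overset{p}{\to}1$. If $r<\rho(\beta)$, then $\limsup P(R>0)\le\alpha$.*

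Cai and Chan (2017, Section 6) suggested that repeating BH over many levels might pay off for signals of multiple scales. To examine this, we iterate the idea of their model.

Fix $b\ge2$ and let $k_1=\cdots=k_L=b$, so that $n=b^L$. The root is *defective*. Each defective batch has a random number of defective children, these numbers being independent copies of $Z\in\{1,\ldots,b\}$. All descendants of a non-defective node are non-defective, and the false nulls are the defective leaves. We assume that $\xi=EZ$ lies in $(1,b)$ and define

$$\beta=1-\frac{\log\xi}{\log b},\qquad \gamma=1-\frac{E(Z\log Z)}{\xi\log b}.$$

The expected false null proportion is $n^{-\beta}$. By Jensen's inequality $\gamma\le\beta$, with equality only if $Z$ is constant.

**Theorem 5** *Consider the mixture model on many tiers as $L\to\infty$, and let*

$$r^*=\max\{\gamma,\rho(\beta)\}.$$

*(a) If $r>r^*$, then sensitivity(rBH) $\overset{p}{\to}1$. If in addition $\alpha<1/2$, then ppv(rBH) $\overset{p}{\to}1$.*

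*(b) If $r<r^*$, then sensitivity(rBH) $\overset{p}{\to}0$.*

Unless $Z$ is constant, there is therefore an interval $r^*<r<\beta$ on which rBH, with $\alpha<1/2$, recovers almost all the signals with a vanishing false discovery proportion, while every common threshold fails.

The two terms of $r^*$ have different origins. A typical signal tends to lie in batches with many defective children. Its threshold is $n^{-\gamma+o(1)}$ rather than $n^{-\beta+o(1)}$, provided that the defective siblings of its ancestors are identified. Each of these siblings can be identified through its strongest signal, and the condition $r>\rho(\beta)$ ensures that this works near the root.

*Example 2* Let $Z$ take only the values 1 and $b$. Then

$$\gamma=\frac{b^\beta-1}{b-1}.$$

For $\beta=1/2$, the boundary is $.414$ when $b=2$ and $.2$ when $b=16$, against $.5$ for BH. For any $\beta$ and all large $b$ we have $r^*=\rho(\beta)$. In that case rBH recovers almost every signal as soon as the smallest p-value can detect one, and the lower limit in Corollary 1 is attained.

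## 5 Discussion

The equal sensitivity of dBH and BH on the mixture model on two tiers is one instance of a conservation law. When signal density varies among the defective batches, the comparison is settled by the curvature of $H$. When it varies at every scale, the gain can be large enough to move the recovery boundary. If batch sizes are unequal, give each leaf the product of the reciprocals of the numbers of children of its ancestors as a weight. The same proofs then give Eq. 3, Theorem 2 and Theorem 4 for the weighted versions of $\pi$ and of the sensitivity.

Three restrictions should be kept in mind. First, the procedures are compared at the same nominal level, and rBH does not in general control the overall FDR at that level. Second, the effect sizes in Theorem 4 may vary, but their distribution may not depend on the batch. Third, $r^*$ is the boundary of rBH, and we do not claim that it is optimal among procedures that pool evidence across neighboring hypotheses. Dependent p-values are not covered, since Eq. 3 uses independence.

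## Appendix

## A Proof of Theorem 1

Define $\tau_{\rm root}=\alpha$. For a node $u$ whose parent $v$ has $k$ children, let

$$S_u^+=\max\big\{s\le k:\ 1+\#\{\text{siblings }w\text{ of }u:\ p_w\le\tau_vs/k\}\ge s\big\},\qquad \tau_u=\tau_vS_u^+/k .$$

Then $\tau_u$ depends only on the leaves outside $u$. By maximality, exactly $S_u^+-1$ siblings have $p_w\le\tau_u$.

**Lemma 1** *A node $u$ is identified if and only if $p_u\le\tau_u$, and in that case $t_u=\tau_u$.*

*Proof* Apply BH at level $\tau_v$ to the children of $v$, and let $S$ be the number of rejections. Clearly $S\le S_u^+$, so if $u$ is rejected then $p_u\le\tau_u$. Conversely, if $p_u\le\tau_u$, then $S=S_u^+$, the node $u$ is rejected, and $p_v\le\tau_v$. The lemma follows by induction on the depth of $u$. ∎

For a leaf, $\tau_j$ is therefore the quantity defined in Section 2.2. A false null $j$ is rejected with probability $EF_1(\tau_j)$, which gives the first statement of the theorem.

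The identified children $u$ of an identified batch $v$ satisfy $\sum_u t_u^{-1}=k\,t_v^{-1}$. Summing level by level and using Lemma 1,

$$\sum_{j=1}^n\frac{\mathbf 1\{p_j\le\tau_j\}}{\tau_j}=\frac n\alpha\,\mathbf 1\{R>0\}.$$

Since $p_j$ and $\tau_j$ are independent, a true null term has mean 1 and a false null term has mean $EG(\tau_j)$. Hence

$$P(R>0)=\alpha\,[1-\pi+\pi EG(\tau)],$$

which is Eq. 3. ∎

The same computation applies at any level $t\in(0,1]$ to the subtree of a node $v$. Suppose that it has $n_v$ leaves, a proportion $\pi_v\ge0$ of them false nulls. Its thresholds lie in $[t/n_v,t]$, so by Eq. 1,

$$t[1-\pi_v+\pi_vG(t)]\le P(p_v\le t)\le t(1-\pi_v)+\pi_vn_vF_1(t/n_v).\tag{6}$$

In particular $p_v$ is Uniform(0,1) when $\pi_v=0$.

## B Proofs of Theorems 2 and 3

Let $\Psi=F_1\circ G^{-1}$, a continuous nonincreasing function on $[1,G(0+))$. Take $x_1>x_2>x_3$ and put $y_i=1/x_i$. Both $y_i$ and $G(x_i)$ increase with $i$, and

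$$\big(1,\,G(x_i),\,F_1(x_i)\big)=F_1(x_i)\,\big(H(y_i),\,y_i,\,1\big).$$

The determinant with rows $(1,G(x_i),F_1(x_i))$ thus has the opposite sign to the one with rows $(1,y_i,H(y_i))$. Hence $\Psi$ is convex on an interval exactly when $H$ is concave on the corresponding interval, and $\Psi$ is concave exactly when $H$ is convex.

*Theorem 2.* Here $\Psi$ is convex on $[G(\alpha),G(0+))$, which contains $G(\tau)$. By Jensen's inequality and Eq. 3,

$$EF_1(\tau)=E\Psi(G(\tau))\ge\Psi(EG(\tau))\ge\Psi(g)=F_1(x_{\alpha,\pi}).$$

*Sufficiency in Theorem 3.* Part (a) follows from Theorem 2 and the continuity of $x_{\alpha,\pi}$ in $\pi$.

For part (b), we first show that $P(R>0)\to1$ along every sequence considered. Fix $t<x_{\alpha,\pi}$, and let $N$ count the nodes at depth 1 with p-value at most $t$. By Eq. 6,

$$\liminf EN/k_1\ge t[1-\pi+\pi G(t)]>t/\alpha .$$

These p-values are independent and $k_1\to\infty$, so $P(t\le\alpha N/k_1)\to1$. On that event $R>0$.

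By Eq. 3, $EG(\tau)\to g$. If $\Psi$ is concave, then $EF_1(\tau)\le\Psi(EG(\tau))\to\Psi(g)$.

*Necessity in Theorem 3.* Fix $0<x_1<x_2<1$ and positive $\omega_1,\omega_2$ with sum 1. Define

$$\alpha=\frac1{G(x_2)},\qquad \pi_i=\frac{\alpha^{-1}-1}{G(x_i)-1},\qquad \pi=\Big(\frac{\omega_1}{\pi_1}+\frac{\omega_2}{\pi_2}\Big)^{-1},\qquad q_i=\frac{\pi\omega_i}{\pi_i}.$$

Then $0<\pi_1<\pi_2=1$, $x_{\alpha,\pi_i}=x_i$, $q_1+q_2=1$, and

$$g=\omega_1G(x_1)+\omega_2G(x_2).$$

Take $L=2$ and $k_1,k_2\to\infty$. Let $\lfloor q_1k_1\rfloor$ batches contain $\lfloor\pi_1k_2\rfloor$ false nulls each, and let the other batches contain only false nulls. Then $n_1/n\to\pi$, and batches of kind $i$ hold a limiting proportion $\omega_i$ of the false nulls.

Choose $\alpha'<\alpha$ such that both $(\alpha',\pi_i)$ are supercritical. By the argument for part (b), applied within a batch, each batch p-value is at most $\alpha'$ with probability tending to 1. So the proportion of identified batches tends to 1 in probability, and the within-batch level tends to $\alpha$.

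For any $\alpha''\in(\alpha',\alpha)$, with probability tending to 1, the rejections in every batch therefore lie between those of BH at levels $\alpha''$ and $\alpha$. Applying Eq. 2 within batches and letting $\alpha''\uparrow\alpha$,

$$E[\text{sensitivity(dBH)}]\to\omega_1\Psi(G(x_1))+\omega_2\Psi(G(x_2)).$$

The benchmark is $\Psi(\omega_1G(x_1)+\omega_2G(x_2))$. Since $x_i$ and $\omega_i$ are arbitrary, "never worse" forces $\Psi$ to be convex and "never better" forces it to be concave.

Both hold exactly when $H$ is affine. As $H(1)=1$ and $F_1(0)=0$, this means that $H(y)=1+(y-1)/\theta$ for some $\theta>0$, and Eq. 1 requires $\theta>1$. This is Eq. 5. ∎

For the ppv in Example 1, note that a batch of kind $i$ makes $k_2(x_i/\alpha+o_p(1))$ rejections, of which $k_2((1-\pi_i)x_i+o_p(1))$ are false. Hence $1-\text{ppv(dBH)}\overset{p}{\to}\alpha(1-\tilde\pi)$, where $\tilde\pi=\sum q_ix_i\pi_i/\sum q_ix_i$. Because $x_1<x_2$ and $\pi_1<\pi_2$, we have $\tilde\pi>\pi$. The corresponding limit for BH is $\alpha(1-\pi)$.

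## C Proof of Theorem 4

In both cases $F_1$ is strictly concave and $G(0+)=\infty$, so every $(\alpha,\pi)$ is supercritical. We use the following approximate concavity condition.

$(C_\epsilon)$ For each $y_0\ge20$ there are $A>0$ and $B\ge0$ such that $H(y)\le A+By$ for all $y\ge20$, and $H(y_0)\ge(1-\epsilon)A+By_0$.

Suppose that it holds, and take $y_0=1/x_{\alpha,\pi}$. Since $\tau\le.05$, we have $1\le AF_1(\tau)+BG(\tau)$. By Eq. 3,

$$A\,EF_1(\tau)\ge1-Bg\ge(1-\epsilon)A\,F_1(x_{\alpha,\pi}).$$

It therefore suffices to verify $(C_{.001})$ in general, and $(C_0)$ when $\mu\le4$.

*Reduction to a fixed effect size.* Write $F_1=\int F_{(\mu)}\,d\Gamma(\mu)$ and $H_{(\mu)}(y)=1/F_{(\mu)}(1/y)$. Let $c_\mu=[F_{(\mu)}(1/y_0)/F_1(1/y_0)]^2$. The Cauchy–Schwarz inequality gives

$$H(y)\le\int c_\mu H_{(\mu)}(y)\,d\Gamma(\mu),$$

with equality at $y_0$. If each $H_{(\mu)}$ satisfies $(C_\epsilon)$ with constants $A_\mu,B_\mu$, then $H$ does with $A=\int c_\mu A_\mu d\Gamma$ and $B=\int c_\mu B_\mu d\Gamma$. So let $\mu$ be fixed.

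*Notation.* Let $\phi=\Phi'$, $M=1/\bar\Phi$, $\eta=\phi/\bar\Phi$, and

$$\kappa(z)=(\log M')'(z)=2\eta(z)-z .$$

Sampford (1953) showed that $\eta$ is strictly convex with $0<\eta'<1$. So $\kappa$ is strictly convex with $|\kappa'|<1$. The function $D(z)=\kappa(z-\mu)-\kappa(z)$ therefore decreases from $\mu$ to $-\mu$, with slope greater than $-2$. Let $a$ be its zero, so that $D(z)\le2(a-z)_+$.

Let $z_0=\bar\Phi^{-1}(.05)$. We use the values

$$\begin{gathered}\eta(z_0)>2,\qquad\kappa(z_0)>2.48,\qquad\kappa'(z_0)>.72,\\ \kappa(z_0-4)<2.41,\qquad\kappa(-2.35)<2.41,\qquad M'(-2.35)<.0258.\end{gathered}$$

By convexity, $\mu\le4$ implies $D(z_0)\le0$, that is, $a\le z_0$.

Let $\iota=0$ for one-sided tests and $\iota=1$ for two-sided tests, and put

$$Q(z)=\bar\Phi(z-\mu)+\iota\bar\Phi(z+\mu).$$

The graph of $H$ is traced by $(2^{-\iota}M(z),1/Q(z))$. The factor $2^{-\iota}$ only rescales $B$ and shortens the range of $z$ that is needed. We may thus take $y=M(z)$ and $H=1/Q(z)$ for $z\ge z_0$. The slope of $H$ is

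$$J(z)=\frac{-Q'(z)}{Q(z)^2M'(z)}.$$

*A bound on the slope.* Let $w=e^{\mu z}/(e^{\mu z}+\iota e^{-\mu z})$ and $\nu=(2w-1)\mu\in(0,\mu]$. Then $(\log|Q'|)'=\nu-z$, and by Jensen's inequality,

$$\frac{Q(z)}{|Q'(z)|}=\int_0^\infty e^{-zu-u^2/2}\big[we^{\mu u}+(1-w)e^{-\mu u}\big]du\ge\int_0^\infty e^{-(z-\nu)u-u^2/2}du=\frac1{\eta(z-\nu)}.$$

Using also the convexity of $\kappa$,

$$(\log J)'(z)\le\kappa(z-\nu)-\kappa(z)\le\max\{0,D(z)\}\le2(a-z)_+.\tag{7}$$

If $a\le z_0$, then $H$ is concave. Its tangent at $y=1/x$ has intercept $[F_1(x)-xF_1'(x)]/F_1(x)^2>0$, so $(C_0)$ holds. This covers $\mu\le4$.

*The case $a>z_0$.* Now $\mu>4$. Put $\Delta=a-z_0$. The ratio $M'(z-\mu)/M'(z)$ has logarithmic derivative $D$, so it is largest at $a$. For $z\ge z_0$,

$$J(z)\le(1+e^{-2\mu z})\frac{M'(z-\mu)}{M'(z)}\le\bar B:=1.001\,\frac{M'(a-\mu)}{M'(a)}.$$

We have $\kappa(a-\mu)=\kappa(a)\ge\kappa(z_0)+.72\Delta>\kappa(-2.35)$. By convexity $a-\mu<-2.35$, and since $|\kappa'|<1$, the distance between these two points is at least $.72\Delta$. Moreover $\kappa(z)\ge-z\ge2.35$ between them. Hence

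$$1.001\,M'(a-\mu)\le.026\,e^{-1.69\Delta}.\tag{8}$$

Let $\tilde J(z)=\sup_{z'\ge z}J(z')$. By Eq. 7, $J(z)\ge\tilde J(z)e^{-(a-z)_+^2}$, so $0\le\tilde J(z)-J(z)\le\bar B(a-z)_+^2$. Also $M'(a-u)\le M'(a)e^{-2.48u}$ for $0\le u\le\Delta$. With Eq. 8 this gives

$$\delta:=\int_{z_0}^\infty(\tilde J-J)M'\,dz\le.026\,e^{-1.69\Delta}\int_0^\Delta u^2e^{-2.48u}du\le\frac{.052}{4.17^3}<.0008 .$$

Define $\tilde H(M(z))=H(M(z))-\int_z^\infty(\tilde J-J)M'$. It has the nonincreasing slope $\tilde J$, so it is concave, and $\tilde H\le H\le\tilde H+\delta$.

Let $\tilde A+By$ be its tangent at $y_0$. By concavity, $\tilde A$ is at least the intercept of the tangent at $y=20$. Since $H\ge1$ and $M'(a)\ge M'(z_0)=20\eta(z_0)$,

$$\tilde A\ge1-\delta-20\bar B\ge1-\delta-.026/\eta(z_0)>.98 .$$

With $A=\tilde A+\delta$, condition $(C_\epsilon)$ holds for $\epsilon=\delta/A<.001$. ∎

## D Proof of Corollary 1

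By the usual normal tail estimate, uniformly for $s$ in compact subsets of $(0,\infty)$,

$$F_1(n^{-s})=n^{-(\sqrt s-\sqrt r)_+^2+o(1)}.\tag{9}$$

Moreover $F_1(n^{-s})\to1$ for fixed $s<r$.

By Eq. 3 and Markov's inequality, $P(\tau<x)\le g/G(x)$. Hence

$$EF_1(\tau)\ge F_1(x)-gx\quad\text{for all }x\in(0,1].$$

If $r>\beta$, take $x=n^{-s}$ with $\beta<s<r$. The right side tends to 1 because $g=n^{\beta+o(1)}$.

If $r<\rho(\beta)$, then Eqs. 6 and 9 give $P(R>0)\le\alpha+n^{1-\beta-(1-\sqrt r)^2+o(1)}$, and the exponent is negative. ∎

## E Proof of Theorem 5

We use two standard facts on branching processes, for which see Lyons et al. (1995).

1. If $N_h$ is the number of defective nodes at depth $h$, then $N_h/\xi^h$ converges almost surely to a strictly positive limit. This is the Kesten–Stigum theorem, which applies because $1\le Z\le b$.
2. The expected sum of a nonnegative quantity over the defective nodes at depth $\ell$ equals $\xi^\ell$ times its expectation at $v_\ell$ under the size-biased law $\hat P$.

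Under $\hat P$ there is a distinguished path $v_0,\ldots,v_L$ of defective nodes. The node $v_{\ell-1}$ has $\hat Z_\ell$ defective children, where the $\hat Z_\ell$ are i.i.d. with $\hat P(\hat Z_\ell=z)=zP(Z=z)/\xi$. One of these children is $v_\ell$, and the others head independent copies of the model. Note that $\hat E\log(\hat Z_\ell/b)=-\gamma\log b$.

Write $S_\ell=S^+_{v_\ell}$ and $T_\ell=\tau_{v_\ell}=\alpha\prod_{i\le\ell}(S_i/b)$. By the second fact,

$$E(R-V)=\xi^L\,\hat EF_1(T_L),\qquad En_1=\xi^L .$$

By the first fact, the sensitivity tends to 1 or to 0 in probability whenever $\hat EF_1(T_L)$ does. Below, "whp" means with $\hat P$-probability tending to 1, and $d=1-\beta$.

*Step 1: sensitivity when $r>r^*$.* The function

$$\psi(u)=(\sqrt r+\sqrt{du})^2-u-\gamma(1-u),\qquad0\le u\le1,$$

is concave. It is positive at 0 because $r>\gamma$, and at 1 because $r>\rho(\beta)$. Fix $0<\epsilon<\min\psi$, and let $s(u)=u+\gamma(1-u)+\epsilon$.

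Let $w$ be a defective sibling of $v_\ell$, with height $h=L-\ell$, and put $u=h/L$. Call $w$ *good* if $u\ge\epsilon/4$ and some leaf below $w$ has p-value at most $n^{-s(u)}$. A Simes p-value never exceeds the Bonferroni p-value, so a good sibling satisfies

$$p_w\le b^hn^{-s(u)}=b^{-\gamma\ell}n^{-\epsilon}.\tag{10}$$

Since $\sqrt{s(u)}<\sqrt r+\sqrt{du}$, compactness gives $c>0$ such that $du-(\sqrt{s(u)}-\sqrt r)_+^2\ge2c$ on $[\epsilon/4,1]$. The number of false nulls below $w$ is distributed as $N_h$, and $N_h\ge W\xi^h=Wn^{du}$, where $W=\inf_iN_i/\xi^i>0$ almost surely. By Eq. 9, for large $L$ and all $u\ge\epsilon/4$,

$$\hat P(w\text{ is not good})\le Ee^{-Wn^c}\to0 .$$

Let $Y_\ell$ be 1 plus the number of good siblings of $v_\ell$. By Markov's inequality, whp $Y_\ell=\hat Z_\ell$ for all but at most $\epsilon L/3$ values of $\ell$. By the strong law of large numbers, whp $\prod_{i\le\ell}(\hat Z_i/b)\ge b^{-\gamma\ell}n^{-\epsilon/3}$ for all $\ell\le L$. So whp,

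$$\sigma_\ell:=\alpha\prod_{i\le\ell}(Y_i/b)\ge b^{-\gamma\ell}n^{-\epsilon}\quad\text{for all }\ell\le L .$$

On this event $T_\ell\ge\sigma_\ell$ for all $\ell$, by induction. Indeed, suppose that $T_{\ell-1}\ge\sigma_{\ell-1}$. By Eq. 10, the $Y_\ell-1$ good siblings have p-values at most $\sigma_\ell\le T_{\ell-1}Y_\ell/b$. Therefore $S_\ell\ge Y_\ell$.

Hence $T_L\ge n^{-\gamma-\epsilon}$ whp. Since $\gamma+\epsilon<r$, we get $\hat EF_1(T_L)\to1$.

*Step 2: decay of the levels.* If $v_\ell$ has a non-defective sibling with p-value above $\alpha$, then $S_\ell\le b-1$. These events are independent over $\ell$. Since non-defective nodes have uniform p-values, each has probability at least $c_0=(1-\alpha)\hat P(\hat Z_1<b)>0$. With $\zeta=1-c_0/b<1$,

$$\hat ET_\ell\le\alpha\zeta^\ell .\tag{11}$$

As $T_\ell$ is nonincreasing, it follows that whp

$$T_\ell\le1/L\quad\text{for all }\ell>\sqrt L .\tag{12}$$

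*Step 3: the case $r<\gamma$.* The expected number of non-defective siblings along the path with p-value at most $1/L$ is at most $b$. Recall that $S_\ell-1$ counts the siblings with $p_w\le T_\ell$. By Eq. 12, $S_\ell\le\hat Z_\ell$ for all but $\sqrt L+O_p(1)$ values of $\ell$. The law of large numbers gives $T_L\le n^{-\gamma+o_p(1)}$, and so $\hat EF_1(T_L)\to0$.

*Step 4: the case $r<\rho(\beta)$.* Choose $\epsilon>0$ with $\sqrt{1-\epsilon}-\sqrt r>\sqrt d$. By Eq. 9, there is $c>0$ such that $\xi^LF_1(n^{-1+\epsilon})\le n^{-c}$ for large $L$.

Let $t_\ell=\min\{1/L,\,b^{-\ell}n^\epsilon\}$, and call a sibling $w$ of $v_\ell$ *exceptional* if $p_w\le t_\ell$. Applying Eq. 6 conditionally on the positions of the false nulls, this has probability at most $1/L+n^{-c}$. The total number $K$ of exceptional siblings is therefore $O_p(1)$. Work on the event that Eq. 12 holds and $b^{\sqrt L+K+1}\le n^\epsilon$, which occurs whp.

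We claim that $S_\ell=1$ at every depth $\ell>\sqrt L$ that has no exceptional sibling. Suppose that this is true at all smaller depths. Then $\prod_{i\le\ell}S_i\le b^{\sqrt L+K+1}\le n^\epsilon$, so $T_\ell\le t_\ell$. No sibling has p-value at most $T_\ell$, and $S_\ell=1$ as claimed.

Consequently $T_L\le n^{-1+\epsilon}$ whp, and $\hat EF_1(T_L)\to0$. Steps 3 and 4 prove part (b).

*Step 5: the ppv.* Let $\alpha<1/2$, so that $b\alpha^{b-1}<1$. Let $t\,e_h(t)$ be the expected number of rejections of rBH at level $t\le\alpha$ on a $b$-ary tree of height $h$ with only true nulls. By Lemma 1, $e_0=1$ and

$$e_h(t)=E[S\,e_{h-1}(tS/b)],$$

where $S$ is the count $S^+$ computed at level $t$ from $b-1$ independent uniform siblings. Here $P(S=b)=t^{b-1}$ and $ES\le1+(b-1)t$. As $S$ is nondecreasing in $t$, so is each $e_h$, and $1\le e_h(t)\le[1+(b-1)t]^h$.

Put $\bar e=\max_{i\le h}e_i$ and $t'=(1-b^{-1})t$. Separating the event $\{S=b\}$ gives

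$$\bar e(t)\le bt^{b-1}\bar e(t)+[1+(b-1)t-bt^{b-1}]\,\bar e(t').$$

Hence

$$\bar e(t)\le\Big[1+\frac{(b-1)t}{1-b\alpha^{b-1}}\Big]\bar e(t').$$

Iterating, and using $\bar e(0+)=1$, we obtain for all $h$

$$e_h(t)\le C:=\exp\Big\{\frac{b(b-1)\alpha}{1-b\alpha^{b-1}}\Big\}.$$

Every true null lies at or below exactly one non-defective node $w$ with a defective parent $v$. Condition on the positions of the false nulls and on the p-values outside $w$. By Lemma 1, the rejections below $w$ are those of rBH at level $\tau_w$ on its subtree, so their expected number is at most $C\tau_w\le C\tau_v$. By Eq. 11,

$$EV\le Cb\sum_{\ell<L}\xi^\ell\,\hat ET_\ell\le Cb\alpha\sum_{\ell<L}(\xi\zeta)^\ell=o(\xi^L).$$

Thus $V/n_1\overset{p}{\to}0$. Together with Step 1, this gives ppv(rBH) $\overset{p}{\to}1$ and completes part (a). ∎
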